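# Mesh-Independent Superlinear Convergence of an Interior Point Algorithm for Semi-Infinite Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

We analyze the local behavior of interior point methods for smooth, possibly nonconvex, programs whose constraints are indexed by a compact manifold, and for their discretizations. We assume that the active indices form a nondegenerate submanifold of known codimension, for instance a finite set, and that the active gradients span a finite-dimensional space. We also assume the Mangasarian-Fromovitz condition, strict complementarity and second-order sufficiency. When the codimension is positive, primal-dual Newton methods with a common step length, confined to a wide neighborhood of the central path, are shown to converge at best linearly until the mesh is resolved. We then give a barrier method that solves two linear systems per barrier parameter and never locates the active indices. Started near the central path at a small, mesh-independent barrier parameter, it keeps its iterates strictly feasible for the undiscretized problem. With exact integrals, its Q-order may be chosen arbitrarily close to two. On a mesh of size $h$, it reaches any accuracy $\varepsilon$ above a constant multiple of $h$ in $\mathcal O(\log\log(1/\varepsilon))$ iterations, uniformly in the mesh. For $p$ quasi-uniformly spaced constraints, this gives $\mathcal O(\log\log p)$ iterations where the primal-dual methods need $\Omega(\log p)$.

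**Keywords:** interior point method, semi-infinite programming, mesh independence, Q-superlinear convergence.

## 1 Introduction

This paper asks whether the fast local convergence of interior point methods survives when the number of constraints grows without bound. We consider the problem

$$
\text{SIP}\equiv\begin{cases}\min & f(x)\\ \text{s.t.} & c(x,t)\ge0\quad\text{for all } t\in T,\end{cases}\tag{1.1}
$$

where $x$ lies in a real Hilbert space $X$ and $T$ is a compact $d$-dimensional Riemannian manifold without boundary, not necessarily connected. Intervals and boxes are covered by a change of index (see §7). In practice, $T$ is often replaced by $p$ nodes, and the resulting nonlinear program is given to a primal-dual interior point code.

For a fixed nondegenerate program with finitely many constraints, Gould, Orban, Sartenaer and Toint [8] proved that one primal-dual Newton step per barrier parameter is eventually enough, and that the rate may be made nearly quadratic. They contrast this with the slower two-step rate of primal barrier methods [4]. Later work weakens the constraint qualification [23], raises the order [9], and treats semidefinite programs without strict complementarity [11]. These results concern one problem at a time. On a mesh of size $h$, however, the neighbors of an active node have slacks of order $h^2$. The margin of strict complementarity on which [8] relies therefore vanishes as the mesh is refined.

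We first show that this is not a defect of the analysis. The multiplier of SIP is typically a singular measure, while a primal-dual Newton step in a wide neighborhood can only multiply the dual density by a bounded factor. Under the assumptions of §2.2, such methods need $\Omega(\log(1/(\varepsilon+h^2)))$ iterations to come within $\varepsilon$ of the solution (Theorem 6). The same holds for higher-order methods that follow polynomial arcs in a two-sided neighborhood.

Our main result, Theorem 9, is that a different interior method recovers the rate of [8] locally and uniformly in the mesh, down to the level of the discretization. Its dual variable is the product of a sharp kernel, recomputed from the current slacks, and a smooth weight, found by least squares. The method uses no derivatives with respect to $t$. The number of active constraints may be infinite, and the multiplier need not be unique.

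Interior methods for semi-infinite programs are studied in [16, 21]. In function space, superlinear convergence is known for control constraints, whose multipliers are functions [18, 22]. For state constraints, whose multipliers are measures, convergence of the barrier path is analyzed in [17]. Fast local methods for SIP usually track finitely many active indices, by local reduction [10, 14] or adaptive discretization [19]; see also [7] for exchange methods. To our knowledge, no mesh-independent superlinear rate was known for a barrier method with singular multipliers.

Several ingredients are borrowed. Combining a Newton step with a tangent to the central path follows [4, 8], and extrapolation in a root of the barrier parameter appears in [6, 20]. Integral barriers of high order are used in [17], reweighted barriers in [15], and the homogeneity of a primal barrier in [13]. Lemma 1 adapts the description of the limiting multiplier in [24]. The lower bound is in the spirit of [1, 12].

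The paper is organized as follows. Section 2 gives the notation and assumptions, and §3 describes the barrier function near the solution. The algorithm is stated in §4. We prove the lower bound in §5 and the convergence of the algorithm in §6. Applications are given in §7, and §8 concludes.

## 2 Notation and assumptions

### 2.1 Notation

The symbol $\nabla$ denotes differentiation with respect to $x$, and $u\otimes u$ is the operator $v\mapsto\langle u,v\rangle u$. For a function $\lambda$ on $T$, $|\lambda|$ is its $C^4$ norm.

A *mesh of size $h>0$* is a finite measurable partition of $T$ into cells, each lying within distance $h$ of an associated node. The measure $\nu$ gives each node the volume of its cell. No regularity of the cells is required. We write $h=0$ when $\nu$ is the volume measure itself, which is the counting measure if $d=0$.

Unless stated otherwise, the constants in $\mathcal O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ depend only on the problem and on the order $\tau$ chosen in §3. So do the thresholds meant by "small enough". *They never depend on the mesh.*

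### 2.2 Assumptions

Fix $x^*\in X$ and define

$$
\Sigma=\{t\in T\mid c(x^*,t)=0\},\qquad N(\xi)=\nabla c(x^*,\xi),\qquad V=\operatorname{span}\{N(\xi)\mid\xi\in\Sigma\}.
$$

Integrals with respect to $d\xi$ are over $\Sigma$ with its volume measure, and are sums if $\Sigma$ is finite. We assume that

**AS1** $f$ and $c$ are infinitely differentiable near $x^*$ and $\{x^*\}\times T$ respectively, $c(x^*,\cdot)\ge0$, and $\Sigma\ne\emptyset$;

**AS2** $\Sigma$ is a smooth submanifold without boundary whose components all have codimension $r$, the Hessian $Q(\xi)$ of $c(x^*,\cdot)$ on the normal space to $\Sigma$ at $\xi$ is positive definite, and $V$ has finite dimension;

**AS3** some $v\in X$ satisfies $\langle N(\xi),v\rangle>0$ for all $\xi\in\Sigma$;

**AS4** $\nabla f(x^*)=\int zN\,d\xi$ for some continuous function $z>0$ on $\Sigma$.

For $x$ near $x^*$, let $g(x,\xi)$ be the minimum of $c(x,\cdot)$ over a small normal disk to $\Sigma$ centered at $\xi$. By **AS2** and the implicit function theorem, $g$ is smooth, $g(x^*,\xi)=0$ and $\nabla g(x^*,\xi)=N(\xi)$. Our last assumption is that

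**AS5** for each $z$ as in **AS4**, the operator $\nabla^2f(x^*)-\int z\nabla^2g(x^*,\xi)\,d\xi$ is coercive on $V^\perp$.

Assumptions **AS3**, **AS4** and **AS5** are the Mangasarian-Fromovitz condition, strict complementarity and second-order sufficiency (see [2]). The dimension of $V$ is automatically finite if $\Sigma$ is finite or $X=\mathbb R^n$. The usual case is $r=d$, in which there are finitely many nondegenerate contact points. If $d=0$, SIP is an ordinary nonlinear program.

Let $P$ be the orthogonal projection onto $V$. For $\ell\in X$, we write

$$
\ell=\mathcal O(\alpha;\alpha')\quad\text{if}\quad\|P\ell\|=\mathcal O(\alpha)\ \text{ and }\ \|(I-P)\ell\|=\mathcal O(\alpha').
$$

Finally, let $D(t)=\min(1,\operatorname{dist}(t,\Sigma))$. By **AS2** and compactness, $c(x^*,t)=\Theta(D(t)^2)$.

## 3 Preliminary results

Assumptions **AS1**–**AS5** are in force throughout this section. Set

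$$
q=3+\frac d2,\qquad\beta=q-\frac r2\ge3 .
$$

For a weight function $\lambda$ on $T$ and a parameter $s>0$, define

$$
B_\lambda(x)=\frac1{q-1}\int_T\frac{\lambda(t)}{c(x,t)^{q-1}}\,d\nu(t),\qquad\phi_\lambda(x,s)=f(x)+\mu B_\lambda(x),\qquad\mu=s^\beta .\tag{3.1}
$$

The parameter $s$ will be the size of the active slacks. We also let

$$
a(\xi)=\det(Q(\xi)/2)^{-1/2}\int_{\mathbb R^r}(1+\|y\|^2)^{-q}\,dy,
$$

with $a=1$ if $r=0$. Our first result identifies the direction in which the central path approaches the active constraints.

**Lemma 1** *There exists $w\in V$ such that $\langle N,w\rangle>0$ on $\Sigma$ and $z^\circ=a\langle N,w\rangle^{-\beta}$ satisfies $\nabla f(x^*)=\int z^\circ N\,d\xi$.*

**Proof.** The cone $\mathcal C=\{w\in V\mid\langle N,w\rangle>0\text{ on }\Sigma\}$ is open in $V$, and is nonempty by **AS3**. On $\mathcal C$, consider

$$
\psi(w)=\langle\nabla f(x^*),w\rangle+\frac1{\beta-1}\int a\langle N,w\rangle^{1-\beta}\,d\xi .
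$$

By **AS4**, the first term equals $\int z|\langle N,w\rangle|\,d\xi$, which is a norm on $V$. Hence $\psi$ is coercive.

If $w$ is a boundary point of $\mathcal C$, the nonnegative smooth function $\langle N,w\rangle$ has a zero, at which it vanishes at least quadratically. The integral in $\psi$ is then infinite, because $2(\beta-1)\ge\dim\Sigma$. By Fatou's lemma, $\psi$ tends to infinity at the boundary, and so it has a minimizer in $\mathcal C$. Since $\nabla f(x^*)\in V$, the stationarity condition at this minimizer is the required identity. □

Fix an order $\tau\in[3/2,2)$. With each $s$ we associate the quantities

$$
\zeta=\max\Big(s,\frac h{\sqrt s}\Big),\qquad\theta=\zeta^{\tau-1},\qquad\eta=\zeta^{\tau/2},\qquad\rho=\sqrt{\eta s}.\tag{3.2}
$$

Thus $\zeta$ is small when $s$ is small and the mesh is fine on the scale $\sqrt s$. For $\zeta\le1$, we have

$$
s\le\zeta\le\eta\le\theta\le1,\qquad s\le\rho\le\eta,\qquad h\le\rho,\qquad\eta\rho\le\theta s+h .\tag{3.3}
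$$

To see the last inequality, note that $\eta\rho=\zeta^{3\tau/4}\sqrt s$. This is at most $s^\tau=\theta s$ if $\zeta=s$, and at most $h$ otherwise.

We write $o(1)$ for a quantity bounded by a function of $\zeta$ that tends to zero with $\zeta$. Then

$$
\frac s\rho=\frac\rho\eta\le\zeta^{1/2-\tau/4}=o(1),\qquad\frac h\rho\le\zeta^{1-\tau/4}=o(1).\tag{3.4}
$$

The analysis takes place in the convex sets

$$
\mathcal N(s,\delta)=\{x^*+e\mid\|Pe-sw\|\le\delta s,\ \|e\|\le\rho\},
$$

and uses the norm $\|v\|_s=\|v\|+\|Pv\|/\sqrt s$. **In Lemmas 2–4, $x=x^*+e\in\mathcal N(s,\delta)$, and $\delta$ and $\zeta$ are small enough.** Let $\omega(t)=(s+D(t)^2)^{1/2}$.

**Lemma 2** *We have $c(x,t)=\Theta(\omega(t)^2)$ on $T$, so that $x$ is strictly feasible for SIP. Moreover, $g(x,\xi)=\Theta(s)$ and*

$$
z_x(\xi)\stackrel{\rm def}=a(\xi)\,\mu\,g(x,\xi)^{-\beta}=z^\circ(\xi)+\mathcal O(\delta+\eta).\tag{3.5}
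$$

**Proof.** Let $\xi$ be a point of $\Sigma$ nearest to $t$. Taylor's theorem gives

$$
c(x,t)=c(x^*,t)+\langle N(\xi),e\rangle+\mathcal O(\rho D(t)+\rho^2).
$$

Here $\langle N,e\rangle=s(\langle N,w\rangle+\mathcal O(\delta))=\Theta(s)$, and the remainder is $\mathcal O(\sqrt\eta\,\omega^2)$. This proves the first claim. The others follow from $g(x,\xi)=\langle N,e\rangle+\mathcal O(\rho^2)=s(\langle N,w\rangle+\mathcal O(\delta+\eta))$. □

The next lemma shows that the barrier is nearly homogeneous in $g$, and that the mesh perturbs it only slightly.

**Lemma 3** *Let $|\lambda|\le2$. There is a function $A_\lambda(x,\xi)$, independent of $s$ and of the mesh, with $A_\lambda(x^*,\xi)=\lambda(\xi)a(\xi)$ and with uniformly bounded $x$-derivatives up to order three near $x^*$, such that the following holds. Let*

$$
M_\lambda(x)=\frac1{\beta-1}\int A_\lambda\,g^{1-\beta}\,d\xi,\qquad E=\mu\big(\nabla^2B_\lambda(x)-\nabla^2M_\lambda(x)\big).
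$$

*Then, for all $v\in X$,*

$$
\mu\big(\nabla B_\lambda(x)-\nabla M_\lambda(x)\big)=\mathcal O(\zeta;\,s\rho+h),\tag{3.6}
$$

$$
Ev=\mathcal O\Big(\frac\zeta s\|Pv\|+\Big(\rho+\frac hs\Big)\|v\|;\ \Big(\rho+\frac hs\Big)\|Pv\|+\zeta\|v\|\Big),\tag{3.7}
$$

$$
-\mu\nabla B_\lambda(x)=\int\lambda z_xN\,d\xi+\mathcal O(\eta;\,\|e\|+s+h).\tag{3.8}
$$

**Proof.** We first treat the volume measure. Use tubular coordinates $(\xi,y')$ around $\Sigma$, and let $y'(x,\xi)$ be the minimizer that defines $g$. By Taylor's formula,

$$
c=g+\big\langle S\,(y'-y'(x,\xi)),\,y'-y'(x,\xi)\big\rangle,
$$

where $S(x,\xi,y')$ is smooth, symmetric and positive definite, and $S(x^*,\xi,0)=Q(\xi)/2$. In the coordinate $y=S^{1/2}(y'-y'(x,\xi))$, we therefore have $c=g(x,\xi)+\|y\|^2$. This is the Morse lemma with parameters.

Let $\chi$ be a fixed smooth cutoff that equals one near $\Sigma$ and is supported well inside this chart. The part of $B_\lambda$ weighted by $1-\chi$ has bounded derivatives, and contributes only $\mathcal O(\mu)=\mathcal O(s^3)$ to (3.6) and (3.7). The remaining part is

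$$
\frac1{q-1}\iint\pi(x,\xi,y)\,\big(g(x,\xi)+\|y\|^2\big)^{1-q}\,dy\,d\xi,
$$

where $\pi$ is $\chi\lambda$ times the Jacobian of the chart, extended by zero to the whole normal space. Its derivatives in $(x,y)$ up to order four are uniformly bounded, and $\pi(x^*,\xi,0)=\lambda(\xi)\det(Q(\xi)/2)^{-1/2}$.

Replacing $\pi(x,\xi,y)$ by $\pi(x,\xi,0)$ gives $M_\lambda$, with

$$
A_\lambda=\pi(x,\xi,0)\int_{\mathbb R^r}(1+\|y\|^2)^{-q}\,dy.
$$

Since the kernel is even in $y$, the difference is $\int R(x,\xi,g(x,\xi))\,d\xi$, where

$$
R(x,\xi,g)=\frac1{q-1}\int\Big[\frac{\pi(x,\xi,y)+\pi(x,\xi,-y)}2-\pi(x,\xi,0)\Big](g+\|y\|^2)^{1-q}\,dy .
$$

The bracket and its first two $x$-derivatives are $\mathcal O(\|y\|^2)$. As $\beta>2$, scaling $y$ by $\sqrt g$ shows that

$$
\partial_g^i\nabla^lR=\mathcal O(g^{2-\beta-i})\qquad(i+l\le2).
$$

Now $g=\Theta(s)$ and $\nabla g=N+\mathcal O(\rho)=\mathcal O(1;\rho)$. By the chain rule, the remainder contributes $\mathcal O(s;s\rho)$ to (3.6). To $E$, it contributes an integral of bounded multiples of $\nabla g\otimes\nabla g$, plus an operator of norm $\mathcal O(s)$. These terms obey (3.6) and (3.7).

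We next estimate the effect of the mesh. The gradient and Hessian of $B_\lambda$, applied to $v$ and $v'$, are the integrals of

$$
F_1=-\lambda c^{-q}\langle\nabla c,v\rangle,\qquad F_2=q\lambda c^{-q-1}\langle\nabla c,v\rangle\langle\nabla c,v'\rangle-\lambda c^{-q}\langle\nabla^2c\,v,v'\rangle .
$$

At $x$, we have $c=\Theta(\omega^2)$ and $\partial_tc=\mathcal O(D+\rho)=\mathcal O(\omega)$. Furthermore,

$$
\langle\nabla c,v\rangle=\mathcal O(\|Pv\|+\omega\|v\|)=\mathcal O(\omega\|v\|_s),\qquad\partial_t\langle\nabla c,v\rangle=\mathcal O(\|v\|).
$$

Hence $\partial_tF_1=\mathcal O(\omega^{-2q}\|v\|_s)$ and $\partial_tF_2=\mathcal O(\omega^{-2q-1}\|v\|_s\|v'\|_s)$.

Because $h\le\sqrt s$, the function $\omega$ varies by a bounded factor on any ball of radius $h$. Also, $\int_T\omega^{-2q-i}\,dt=\mathcal O(s^{-\beta-i/2})$ for $i=0,1$. Summing over the cells, we find that the quadrature errors in $\mu\int F_1$ and $\mu\int F_2$ are

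$$
\mathcal O(h\|v\|_s)\quad\text{and}\quad\mathcal O\big(hs^{-1/2}\|v\|_s\|v'\|_s\big).
$$

These terms also obey (3.6) and (3.7).

Finally,

$$
-\mu\nabla M_\lambda=\int A_\lambda\mu g^{-\beta}\nabla g\,d\xi+\mathcal O(s)=\int\lambda z_xN\,d\xi+\mathcal O(\|e\|+s),
$$

which with (3.6) gives (3.8). □

When $|\lambda-1|$ is small, $A_\lambda$ is bounded away from zero and may be absorbed into $g$. Define

$$
\hat g=A_\lambda^{-1/(\beta-1)}g,\qquad\hat z=\mu\,\hat g(x,\xi)^{-\beta},\qquad\hat N=\nabla\hat g(x^*,\xi).
$$

The function $\hat g$ vanishes at $x^*$ and has uniformly bounded derivatives up to order three. The vector $\hat N$ is a positive multiple of $N$. At $x$, we have $\hat g=\Theta(s)$, $\hat z=\Theta(1)$ and $\nabla\hat g=\hat N+\mathcal O(\rho)$. Since $M_\lambda=(\beta-1)^{-1}\int\hat g^{1-\beta}\,d\xi$, we obtain

$$
-\mu\nabla M_\lambda=\int\hat z\nabla\hat g\,d\xi,\qquad H\stackrel{\rm def}=\nabla^2\phi_\lambda(x,s)=W+\beta\int\frac{\hat z}{\hat g}\,\nabla\hat g\otimes\nabla\hat g\,d\xi+E,\tag{3.9}
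$$

where $W=\nabla^2f(x)-\int\hat z\nabla^2\hat g\,d\xi$.

**Lemma 4** *If $|\lambda-1|$ is small enough, then $\langle Hv,v\rangle=\Omega(\|v\|_s^2)$ for all $v$. Moreover,*

$$
Hv=\mathcal O(\alpha;\alpha')\quad\text{implies}\quad v=\mathcal O(s\alpha+\rho\alpha';\ \rho\alpha+\alpha').\tag{3.10}
$$

**Proof.** Let $v_1\in V$ and $v_2\in V^\perp$. The vectors $\hat N(\xi)$ span $V$, and $W=\mathcal O(1)$. Hence (3.7) and (3.9) give

$$
\langle Hv_1,v_1\rangle=\Omega(\|v_1\|^2/s),\qquad\langle Hv_1,v_2\rangle=\mathcal O\big((\rho/s)\|v_1\|\|v_2\|\big).
$$

On $V^\perp$, the form $\nabla^2\hat g(x^*,\xi)$ equals $A_\lambda(x^*,\xi)^{-1/(\beta-1)}\nabla^2g(x^*,\xi)$. By (3.5),

$$
\hat zA_\lambda^{-1/(\beta-1)}=z^\circ+\mathcal O(\delta+\eta+|\lambda-1|).
$$

Thus **AS5**, applied to $z^\circ$, makes $W$ coercive on $V^\perp$. The integral in (3.9) is positive semidefinite, and $E$ is $\mathcal O(\zeta)$ as a form on $V^\perp$. Therefore $\langle Hv_2,v_2\rangle=\Omega(\|v_2\|^2)$.

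Since $\rho^2/s=\eta=o(1)$, the off-diagonal block is dominated by the diagonal ones, which proves the first claim. If $H(v_1+v_2)=\mathcal O(\alpha;\alpha')$, the three block estimates give

$$
\|v_1\|=\mathcal O(s\alpha+\rho\|v_2\|),\qquad\|v_2\|=\mathcal O\big(\alpha'+(\rho/s)\|v_1\|\big).
$$

Substituting the first into the second, and again using $\rho^2/s=o(1)$, yields (3.10). □

## 4 The algorithm

We may now state the method. The quantities $\mu_k$, $\zeta_k$, $\theta_k$ and $\eta_k$ are those of (3.1) and (3.2) for $s=s_k$.

> **Algorithm 4.1: [Reweighted Barrier Extrapolation]**
>
> **Initialization.** An order $\tau\in[3/2,2)$, a threshold $\bar\zeta>0$ and a parameter $s_0$ with $\zeta_0\le\bar\zeta$ are given. Let $x_0$ be an approximate minimizer of $\phi_1(\cdot,s_0)$. Set $k=0$.
>
> **Termination test.** Stop if $\zeta_k>\bar\zeta$.
>
> **Weights.** With $c$ and $\nabla c$ evaluated at $x_k$, solve
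> $$\Big(\eta_kI+\mu_k\int_Tc^{-q}\,\nabla c\otimes\nabla c\,d\nu\Big)u_k=\nabla\phi_1(x_k,s_k),\tag{4.1}$$
> and set $\lambda_k(t)=1+\langle\nabla c(x_k,t),u_k\rangle$.
>
> **Extrapolation.** Solve
> $$\nabla^2\phi_{\lambda_k}(x_k,s_k)\,\Delta x_k=-\nabla\phi_{\lambda_k}(x_k,s_k)+\beta(1-\theta_k)\mu_k\nabla B_{\lambda_k}(x_k).\tag{4.2}$$
> Set $x_{k+1}=x_k+\Delta x_k$ and $s_{k+1}=\theta_ks_k$. Increment $k$ and return to the termination test.

The first term on the right of (4.2) produces a Newton step, and the second a tangent step from $s_k$ to $s_{k+1}$. The dual variable is $z_k=\mu_k\lambda_kc(x_k,\cdot)^{-q}$, in terms of which the operator in (4.2) is

$$
\nabla^2f-\int_Tz_k\nabla^2c\,d\nu+q\int_T\frac{z_k}c\,\nabla c\otimes\nabla c\,d\nu .
$$

Apart from the factor $q$, this is the usual condensed primal-dual matrix. The only information about $\Sigma$ that the algorithm needs is the integer $r$.

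Let $\delta_*\in(0,1)$ be a fixed value of $\delta$ small enough for the results of §3 and §6. A single barrier subproblem then provides a suitable starting point.

**Lemma 5** *Assume **AS1**–**AS5**. If $\zeta$ is small enough, $\phi_1(\cdot,s)$ has a strict local minimizer $x(s)$ such that every point within $\delta_*s/4$ of $x(s)$ belongs to $\mathcal N(s,\delta_*/2)$.*

**Proof.** By Lemma 4, $\phi_1(\cdot,s)$ is strongly convex on $\mathcal N(s,\delta_*)$, uniformly in the norm $\|\cdot\|_s$. Let $x(s)$ be its minimizer over this set.

By (3.4), the point $x^\circ=x^*+sw$ lies in $\mathcal N(s,0)$. Lemma 1, (3.5) and (3.8) give $\nabla\phi_1(x^\circ,s)=\mathcal O(\eta;s+h)$. Strong convexity and (3.4) now yield

$$
\|x(s)-x^\circ\|_s=\mathcal O(\eta\sqrt s+s+h)=o(1)\rho .
$$

Hence $\|x(s)-x^*\|\le\rho/2$ and $\|P(x(s)-x^\circ)\|\le\delta_*s/4$ for $\zeta$ small enough. The point $x(s)$ is therefore interior to $\mathcal N(s,\delta_*)$, and the last claim follows from $s\le\rho$. □

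If $f$ is convex and $c$ is concave in $x$, then $\phi_1(\cdot,s)$ is convex and $x(s)$ is its global minimizer. In all cases, the same $s_0$ and the same accuracy for $x_0$ serve every mesh with $h\le s_0^{3/2}$.

## 5 The limits of the primal-dual step

Before analyzing Algorithm 4.1, we examine the standard alternative. A primal-dual method keeps a point $x_k$ and a density $z_k$, with $c_k=c(x_k,\cdot)>0$ and $z_k>0$ on the support of $\nu$. We suppose that, for a constant $\gamma\in(0,1)$ and some parameters $\mu_k>0$,

$$
c_kz_k\ge\gamma\mu_k\ \text{ on the support of }\nu,\qquad\int_Tc_kz_k\,d\nu\le\nu(T)\,\mu_k/\gamma .\tag{5.1}
$$

For cells of equal volume, (5.1) contains the usual wide neighborhood of the discretized problem, and is implied by the stopping rule of [8]. We allow two kinds of step.

**(a) Newton steps.** Here $(x_{k+1},z_{k+1})=(x_k,z_k)+\alpha(\Delta x,\Delta z)$ with $0<\alpha\le1$, where $\Delta x$ is arbitrary and, for some $\mu^+\in[0,\mu_k]$,

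$$
z_k\langle\nabla c_k,\Delta x\rangle+c_k\Delta z=\mu^+-c_kz_k,\qquad c_k+\alpha\langle\nabla c_k,\Delta x\rangle\ge0 .
$$

The inequality follows from the feasibility of $x_{k+1}$ whenever $c$ is concave in $x$.

**(b) Polynomial arcs.** For each $t$, the slack and the dual variable move from their old to their new values along nonnegative polynomials $c(\alpha)$ and $z(\alpha)$ of degree at most $m$. We require that $c(\alpha)z(\alpha)\le\mu_k/\gamma$ for $0\le\alpha\le1$.

**Theorem 6** *Assume **AS1**–**AS4** with $r\ge1$. Let the iterates satisfy (5.1), let each step be of kind (a) or (b), and let $z_0\le Z_0$. Set $\Lambda=2\cdot64^m/\gamma^2$. If $\varepsilon+h^2$ is small enough and*

$$
\|x_k-x^*\|\le\varepsilon,\qquad\Big\|\nabla f(x_k)-\int_Tz_k\nabla c_k\,d\nu\Big\|\le\tfrac12\|\nabla f(x^*)\|,\tag{5.2}
$$

*then*

$$
k\ge\frac r{(r+2)\log\Lambda}\,\log\frac1{\varepsilon+h^2}-\kappa,
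$$

*where $\kappa$ depends only on the problem, $\gamma$, $m$ and $Z_0$.*

**Proof.** We first show that $z_{j+1}\le\Lambda z_j$ pointwise, for every $j$. For a step of kind (a), (5.1) gives

$$
z_{j+1}=(1-\alpha)z_j+\alpha\frac{\mu^+}{c_j}-z_j\frac{\alpha\langle\nabla c_j,\Delta x\rangle}{c_j}\le\Big(\frac1\gamma+1\Big)z_j .
$$

For kind (b), we use the Remez inequality [3]: if a polynomial of degree at most $m$ is bounded in absolute value by $b$ on a subset of $[0,1]$ of measure at least $1/2$, then it is bounded by $8^mb$ on $[0,1]$. It follows that $c(\alpha)>c(0)/(2\cdot8^m)$ on a set of measure at least $1/2$. On that set, $z(\alpha)\le2\cdot8^mz(0)/\gamma^2$ by (5.1). A second application of the inequality gives $z(1)\le\Lambda z(0)$.

Thus $Z=\sup z_k\le\Lambda^kZ_0$. In the rest of the proof, constants may depend on $\gamma$. Let $\varepsilon'=\varepsilon+h^2$.

The support of $\nu$ contains a point within $h$ of $\Sigma$, and $c_k=\mathcal O(\varepsilon')$ there. Hence $\mu_k=\mathcal O(Z\varepsilon')$ by (5.1). Since $D^2=\mathcal O(c_k+\varepsilon)$, we obtain

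$$
\int_Tz_kD^2\,d\nu=\mathcal O(\mu_k+Z\varepsilon)=\mathcal O(Z\varepsilon').
$$

By **AS3** and **AS4**, $\nabla f(x^*)\ne0$, and so (5.2) implies $\int z_k\,d\nu=\Omega(1)$. For $h\le b<1$, we have $\nu\{D\le b\}=\mathcal O(b^r)$. Splitting the integral according to whether $D\le b$, we find

$$
\Omega(1)=\int_Tz_k\,d\nu=\mathcal O\big(Z(b^r+\varepsilon'/b^2)\big).
$$

The choice $b=(\varepsilon')^{1/(r+2)}$ gives $Z=\Omega((\varepsilon')^{-r/(r+2)})$. The result follows on taking logarithms. □

For $h=0$, Theorem 6 rules out even R-superlinear convergence of $x_k$ in any such method whose dual residual tends to zero. For $h>0$, it is consistent with [8], but it shows that the regime described there is delayed indefinitely as the mesh is refined.

## 6 Local convergence analysis

We return to Algorithm 4.1, and drop the index $k$ while studying a single iteration. We first check that the weights stay close to one and almost remove the dual residual.

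**Lemma 7** *Assume **AS1**–**AS5**, and let $x\in\mathcal N(s,\delta)$ with $\delta$ and $\zeta$ small enough. Then*

$$
\|u\|+|\lambda-1|=\mathcal O(\delta)+o(1),\qquad\nabla\phi_\lambda(x,s)=\eta u .\tag{6.1}
$$

**Proof.** Write the operator in (4.1) as $\eta I+G$. It is invertible because $G$ is positive semidefinite. Let $\lambda_u=\langle\nabla c(x,\cdot),u\rangle$, so that $|\lambda_u|=\mathcal O(\|u\|)$ and $Gu=-\mu\nabla B_{\lambda_u}(x)$. Since $B_\lambda$ is linear in $\lambda$,

$$
\nabla\phi_\lambda=\nabla\phi_1-Gu=\eta u .
$$

We now apply (3.8) to the weight $1$ and, after scaling, to $\lambda_u$. Together with Lemma 1 and (3.5), this gives

$$
\nabla\phi_1=\mathcal O(\delta+\eta;\rho),\qquad Gu=\int z_x\langle N,Pu\rangle N\,d\xi+\mathcal O(\eta\|u\|;\rho\|u\|).
$$

The last integral defines a uniformly positive definite operator on $V$. Projecting (4.1) onto $V$ and $V^\perp$, we obtain

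$$
\|Pu\|=\mathcal O(\delta+\eta+\eta\|u\|),\qquad\eta\|(I-P)u\|=\mathcal O(\rho+\rho\|u\|).
$$

Since $\eta$ and $\rho/\eta$ are $o(1)$, the bound in (6.1) follows. □

The central step of the analysis is that one iteration scales the component of the error in $V$ by almost exactly $\theta$, and removes most of the rest.

**Theorem 8** *Under the assumptions of Lemma 7, the system (4.2) has a unique solution, and $x_+=x+\Delta x$ satisfies*

$$
x_+-x^*=\theta P(x-x^*)+\mathcal O(\eta s;\ \theta s+h).\tag{6.2}
$$

*Consequently, $\|x_+-x^*\|=\mathcal O(\theta s+h)$ and $x_+\in\mathcal N(\theta s,\delta+\kappa_1\zeta^{1-\tau/2})$ for a constant $\kappa_1$.*

**Proof.** Lemma 7 allows us to use (3.9) and Lemma 4, so $H$ is invertible. Let $e=x-x^*$, so that $\|Pe\|=\mathcal O(s)$ and $\|e\|\le\rho$. Put $F=\int\hat z\nabla\hat g\,d\xi$. We write $\ell\simeq\ell'$ if $\ell-\ell'=\mathcal O(\eta;\eta\rho+h)$.

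By (3.6) and (3.9),

$$
\mu\nabla B_\lambda\simeq-F .\tag{6.3}
$$

We next estimate the gradient. From (6.1) and (6.3), $\nabla f(x)-F=\mathcal O(\eta)$. Hence $\nabla f(x^*)-\int\hat z\hat N\,d\xi$ is a vector in $V$ of norm $\mathcal O(\eta)$. As the vectors $\hat N(\xi)$ span $V$, there is a $b\in V$ of norm $\mathcal O(\eta)$ such that $\hat z^*=\hat z+\langle\hat N,b\rangle$ satisfies

$$
\nabla f(x^*)=\int\hat z^*\hat N\,d\xi .
$$

The function $f-\int\hat z^*\hat g\,d\xi$, with $\hat z^*$ held fixed, is therefore stationary at $x^*$. Its Hessian is $W+\mathcal O(\eta)$ along the segment from $x^*$ to $x$, and thus

$$
\nabla f(x)-\int\hat z^*\nabla\hat g\,d\xi=We+\mathcal O(\eta\rho).
$$

Since $\nabla\hat g=\mathcal O(1;\rho)$, replacing $\hat z^*$ by $\hat z$ changes the left side by $\mathcal O(\eta;\eta\rho)$. With (6.3), we conclude that

$$
\nabla\phi_\lambda\simeq We .\tag{6.4}
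$$

We now apply the Hessian to $e$ and to $Pe$. Because $\hat g(x^*,\xi)=0$, $\hat N\in V$ and $\rho^2=\eta s$, Taylor's theorem shows that both $\langle\nabla\hat g,e\rangle$ and $\langle\nabla\hat g,Pe\rangle$ are of the form

$$
\hat g+\mathcal O(\rho^2)=\hat g\,(1+\mathcal O(\eta)).
$$

Moreover, (3.3) and (3.7) give $Ee\simeq0$ and $EPe\simeq0$, since $h\rho/s\le\rho^2/s=\eta$. It follows from (3.9) that

$$
He\simeq We+\beta F,\qquad HPe\simeq WPe+\beta F .\tag{6.5}
$$

Let $\hat e=e+\Delta x-\theta Pe$. Combining (4.2) with (6.3)–(6.5), we obtain

$$
\begin{aligned}
H\hat e&=He-\theta HPe-\nabla\phi_\lambda+\beta(1-\theta)\mu\nabla B_\lambda\\
&\simeq We+\beta F-\theta(WPe+\beta F)-We-\beta(1-\theta)F=-\theta WPe .
\end{aligned}
$$

The last vector is $\mathcal O(\theta s)$, and so $H\hat e=\mathcal O(\eta;\theta s+h)$ by (3.3). Then (3.10) and (3.3) give

$$
\hat e=\mathcal O\big(s\eta+\rho(\theta s+h);\ \rho\eta+\theta s+h\big)=\mathcal O(\eta s;\ \theta s+h),
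$$

which is (6.2).

It remains to locate $x_+$. Let $s_+=\theta s$. By (6.2),

$$
\|P(x_+-x^*)-s_+w\|\le\big(\delta+\mathcal O(\eta/\theta)\big)s_+,
$$

and $\eta/\theta=\zeta^{1-\tau/2}$. Also, $\zeta_+\le\zeta^{(3-\tau)/2}\le\sqrt\zeta$. Applying (3.4) at $s_+$, we find $\|x_+-x^*\|=\mathcal O(s_++h)\le\rho_+$ for $\zeta$ small enough. □

We can now prove the main result.

**Theorem 9** *Assume **AS1**–**AS5**, and let $\tau\in[3/2,2)$. There are positive constants $\delta_*$, $\zeta_*$ and $\kappa$, independent of the mesh, with the following property. Suppose that $\zeta_0\le\bar\zeta\le\zeta_*$ and that $x_0\in\mathcal N(s_0,\delta_*/2)$, as is the case if $\|x_0-x(s_0)\|\le\delta_*s_0/4$. Then Algorithm 4.1 is well defined, and the following statements hold.*

*(i) Every iterate satisfies $c(x_k,t)>0$ for all $t\in T$. For $k\ge1$,*

$$
\|x_k-x^*\|\le\kappa(s_k+h),\qquad|f(x_k)-f(x^*)|\le\kappa(s_k+h^2).
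$$

*(ii) If $h=0$, then $s_{k+1}=s_k^\tau$ for all $k$. For $k\ge1$, both $\|x_k-x^*\|$ and $c(x_k,\xi)$ are $\Theta(s_k)$, uniformly in $\xi\in\Sigma$. Thus the iterates, and each active constraint separately, converge with Q-order $\tau$.*

*(iii) If $h>0$, the algorithm stops after $K=\mathcal O(\log\log(1/h))$ iterations, with $s_K<(h/\bar\zeta)^2$.*

*(iv) There is a $\kappa'$, depending only on the problem, $\tau$ and $\bar\zeta$, such that for every $\varepsilon\in(0,1/16]$ with $\varepsilon\ge\kappa'h$, some $k\le\kappa'\log\log(1/\varepsilon)$ satisfies $\|x_k-x^*\|\le\varepsilon$.*

**Proof.** Take $\zeta_*\le1/16$. The sequence $\{s_k\}$ is decreasing and does not depend on the iterates. It has two phases.

- While $s_k\ge h^{2/3}$, we have $\zeta_k=s_k=s_0^{\tau^k}$.
- Afterwards, $\zeta_k=h/\sqrt{s_k}$ and $\zeta_{k+1}=\zeta_k^{(3-\tau)/2}$.

Thus $\log(1/\zeta_k)$ grows by a factor of at least $4/3$ per iteration in the first phase, and shrinks by a factor of at least $4/3$ in the second. Every iteration that is performed has $\zeta_k\le\bar\zeta$. Summing forwards in the first phase and backwards in the second, over these iterations, we obtain

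$$
\sum_k\zeta_k^{1-\tau/2}\le2\sum_{i\ge0}\bar\zeta^{\,(1-\tau/2)(4/3)^i}.
$$

The right side tends to zero with $\bar\zeta$, independently of $h$. Choose $\zeta_*$ so that it is at most $\delta_*/(2\kappa_1)$, and so that the preceding results hold for $\zeta\le\sqrt{\zeta_*}$. Induction with Theorem 8 then gives $x_k\in\mathcal N(s_k,\delta_*)$ for every iterate, including the last.

Strict feasibility now follows from Lemma 2, and the bound on $\|x_k-x^*\|$ from Theorem 8. Since $\nabla f(x^*)\in V$, we also have

$$
f(x_k)-f(x^*)=\mathcal O\big(\|P(x_k-x^*)\|+\|x_k-x^*\|^2\big).
$$

This proves (i).

If $h=0$, the first phase never ends. Statement (ii) follows from (i), Lemma 2 and the bound $\|x_k-x^*\|\ge(\|w\|-\delta_*)s_k$, where we may assume $\delta_*<\|w\|$.

If $h>0$, then $h\le\zeta_k\le1/16$ at every iteration performed. Each phase therefore has $\mathcal O(\log\log(1/h))$ iterations. At termination $\zeta_K>\bar\zeta\ge s_K$, so that $h/\sqrt{s_K}>\bar\zeta$. This proves (iii).

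For (iv), note that (i) and (iii) give $\|x_K-x^*\|\le\kappa'h$ for a suitable $\kappa'$, and that $s_k\le\max(s_0^{\tau^k},h^{2/3})$ throughout. If $\varepsilon\ge4\kappa h^{2/3}$, we take the first $k\ge1$ with $\kappa s_0^{\tau^k}\le\varepsilon/2$, or $K$ if that is smaller. Otherwise $\log(1/h)=\mathcal O(\log(1/\varepsilon))$, and we take $k=K$. □

Theorems 6 and 9 combine to give an exponential separation.

**Corollary 10** *Assume **AS1**–**AS5** with $r\ge1$, and consider meshes with $p$ nodes and size $h=\Theta(p^{-1/d})$. Fix $\bar\zeta$ and $s_0\le\bar\zeta$ as in Theorem 9, and $\gamma$, $m$ and $Z_0$ as in Theorem 6. As $p\to\infty$, Algorithm 4.1, started as in Theorem 9, comes within $\kappa'h$ of $x^*$ after solving $\mathcal O(\log\log p)$ linear systems. Every method covered by Theorem 6 needs $\Omega(\log p)$ iterations to satisfy (5.2) with $\varepsilon=\kappa'h$.*

**Remark 6.1.** By (6.1), the dual variables of Algorithm 4.1 satisfy the second condition in (5.2) when $\bar\zeta$ is small, so both sides of Corollary 10 meet the same requirement. The algorithm escapes Theorem 6 because it rebuilds its dual density at each iterate. The peak of that density has order $s_k^{-r/2}$, and so may grow by an unbounded factor in one step. ■

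## 7 Applications

We give three settings in which the assumptions may be checked directly.

*Intervals and boxes.* Suppose that the index set is $[-1,1]^d$ and that $c(x^*,\cdot)$ has finitely many zeros. Suppose also that each zero is a strictly complementary minimizer over the box, with a positive definite Hessian along its face. The substitution $t_i=\cos\vartheta_i$ gives a problem on the torus in which all these zeros are nondegenerate, so that **AS2** holds with $r=d$. Some constraints are repeated, which is harmless because linear independence is not assumed. A uniform mesh on the torus corresponds to a Chebyshev grid on the box.

*Sparse deconvolution.* The dual of total variation regularized deconvolution has the form

$$
\min\ \tfrac12\|x-b\|^2\quad\text{s.t.}\quad1\pm\langle x,\varphi(t)\rangle\ge0,
$$

where $\varphi$ is a smooth map from a torus into $X$. Here $T$ consists of two copies of the torus. Assumption **AS3** holds with $v=-x^*$, and **AS5** holds by strong convexity. Assumptions **AS2** and **AS4** hold if $|\langle x^*,\varphi\rangle|$ reaches one exactly at the recovered spikes, which form a nonempty finite set, with a nonsingular Hessian at each. This is the kind of nondegeneracy used in [5, 7].

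*Infinitely many active constraints.* On the two-dimensional torus, minimize $x_3$ over $\mathbb R^4$ subject to

$$
x_3-x_1\cos t_1-x_2\sin t_1+1-\cos t_2-x_4\sin t_2\ge0 .
$$

At $x^*=0$, the active set is the circle $t_2=0$, so that $r=1$, and

$$
g(x,\xi)=x_3-x_1\cos\xi-x_2\sin\xi+1-\sqrt{1+x_4^2}.
$$

Assumption **AS3** holds with the third coordinate vector, and **AS4** with $z=1/(2\pi)$. Every multiplier has mass one, so the form in **AS5** equals $v_4^2$ on $V^\perp$. Both Theorems 6 and 9 apply, although reduction to finitely many active indices is not available.

## 8 Conclusion

For semi-infinite programs satisfying **AS1**–**AS5** with singular multipliers, the fast local convergence established in [8] is not uniform under discretization, and no primal-dual method in the class of §5 can make it so. The obstruction is the pointwise update of the dual variable. Once that update is replaced by a smooth reweighting of an integral barrier, a nearly quadratic rate returns. The iteration bound is then doubly logarithmic in the accuracy, with constants that do not depend on the mesh.

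The results have definite limits. They are local and assume exact arithmetic. Each iteration solves two linear systems, rather than the single system of [8]. On a fixed mesh, the algorithm stops with an error of $\mathcal O(h)$ in $x$ and $\mathcal O(h^2)$ in $f$, and does not solve the discretized problem exactly. The lower bound does not cover methods that leave the neighborhood (5.1), or Newton steps with different primal and dual step lengths. Degenerate contact, active sets of mixed codimension, and active gradients spanning an infinite-dimensional space remain open; the last case includes boundary arcs in optimal control.
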